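# Shortage-function expressions for unordered actions with independent log-concave factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ikuta expressed the maximum expected reward of a finite decision model as a sum of shortage functions, assuming a monotone ordering of the actions. We remove the ordering assumption for models whose rewards are affine functions of independent log-concave factors. For $k+1$ actions there is an expression with $O(k\log k)$ shortage functions, each comparing two mixed actions. Its value lies between the maximum expected reward of the given model and that of the model whose fluctuations are multiplied by a universal constant $D$. The constant does not depend on the numbers of actions and factors or on the after-effects, and it does not compound in a sequential selection process. One cannot take $D=1$. The theorem extends to factors satisfying a weaker tail condition, including random signs. For affine images of such factors it also shows that domination of all one-dimensional shortage functions implies domination in convex order, up to the dilation $D$.

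## CONTENTS

1. Introduction
2. Derivation of fundamental expression
3. Sequential selection process
4. Applications

References

## 1. INTRODUCTION

In the decision model of Ikuta [8], one observes a random vector $\theta$ and then chooses one of the actions $A^0,\dots,A^k$. Action $A^r$ pays $H^r=x^r(\theta)+z^r(\theta)$, an immediate reward plus an after-effect. The maximum expected reward is

$$v=E\max_r H^r. \tag{1.1}$$

Theorem 1 of [8] assumes that, for every $\theta$, the $x^r$ increase strictly and the ratios $g^r=(z^{r-1}-z^r)/(x^r-x^{r-1})$ are monotone in $r$. If the ratios increase, it gives

$$v=EH^0+\sum_{r=1}^k E(H^r-H^{r-1})^+. \tag{1.2}$$

If they decrease, the same formula holds with only the two extreme actions retained.

When the rewards are affine in a scalar observation, discarding inefficient actions always leads to (1.2). For a vector observation there is usually no suitable ordering, and no identity of this kind exists (Remark 2). Exact formulas can be recovered by comparing many actions at once, as in inclusion–exclusion [5], or by nesting positive parts [3]. Here we keep a plain sum of shortage functions and replace equality by a two-sided bound with a dimension-free constant.

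The closest earlier work concerns suprema of linear forms in independent variables. For equal mean rewards, comparable bounds follow from chaining in the Gaussian and symmetric exponential cases (Talagrand [15,16]). They also follow for symmetric factors under two-sided moment growth conditions, which exclude bounded factors (Latała and Tkocz [11]; see also [10]). Bednorz and Latała [2] treated random signs. The linear forms obtained from their decomposition need not be combinations of the rewards, a distinction that matters in Oleszkiewicz's question on weak tail domination [9]. The convex-order statement for Gaussian vectors is due to van Handel [7].

Our theorem covers all log-concave factors, without symmetry or a lower condition on moment growth. It allows arbitrary means and arbitrary, possibly non-invertible, dependence of the rewards on the factors. Every term compares two mixtures of the given actions. We know of no earlier result with this last property even for random signs.

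The proof uses the theorems of [2] and [15], stated in Section 2. It also borrows the density-restoring partition of Göös, Pitassi and Watson [6], and the spread lemma of [1] in the Bayesian form of [13]. Park and Pham [14] earlier applied related ideas to suprema of positive processes.

We first fix the shortage functions and the class of factors.

**DEFINITION 1** A *mixed action* is a probability vector $\mu$ on $\{0,\dots,k\}$. For $h\in\mathbb R^{k+1}$ write $h^\mu=\sum_r\mu_rh^r$. The *shortage function* of two mixed actions is

$$T(\mu,\nu;c)=E(H^\mu-H^\nu-c)^+,\qquad c\in\mathbb R. \tag{1.3}$$

For the pure actions $A^r,A^{r-1}$ and $c=0$, this is the term $T(\Delta x^r;g^r)$ of [8].

**DEFINITION 2** A random variable $\xi$ with mean zero is *$K$-tame* if there is $\sigma>0$ such that both $\eta=\xi/\sigma$ and $\eta=-\xi/\sigma$ satisfy

$$P(\eta\ge1)\ge 1/K,\qquad P(\eta\ge Knu)\le P(\eta\ge u)^n\quad(u\ge1,\ n=1,2,\dots). \tag{1.4}$$

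**LEMMA 1** Let $\xi$ be nondegenerate with mean zero.

(a) If $\xi$ has a log-concave density, it is $48$-tame.

(b) If $\xi$ is symmetric and $P(|\xi|\ge u)$ is log-concave on $[0,\infty)$, it is $4$-tame. This includes a random sign.

(c) If $\xi$ is bounded, it is $K$-tame for some $K$ depending on its law.

**PROOF** (a) Scale the variance to one. Then the density is at most $1$, $P(\xi\ge0)\ge1/e$, and $N(u)=-\log P(\xi\ge u)$ is convex [12]. Take $\sigma=1/6$, so that $P(\xi\ge\sigma)\ge1/5$. For $x\ge4$, Chebyshev's inequality gives $N(x)\ge2N(0)$, and convexity then gives $N(2nx)\ge nN(x)$. Put $x=24u$ with $u\ge\sigma$. The same argument applies to $-\xi$.

(b) Let $\sigma>0$ be a median of $|\xi|$, and let $N(u)=-\log P(|\xi|\ge u)$. For $u\ge\sigma$ we have $N(4nu)\ge2nN(2u)\ge n(N(u)+\log2)$.

(c) Take $\sigma$ small, and then $K$ large. Q.E.D.

From now on $\xi=(\xi_1,\dots,\xi_m)$ has independent $K$-tame components, called *factors*. We may assume that $K\ge8$ and that $\sigma=1$ for each factor. In estimates, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. Put

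$$\Lambda_i(\lambda)=\log Ee^{\lambda\xi_i},\qquad \Lambda(b)=\sum_i\Lambda_i(b_i).$$

These functions are convex, take values in $[0,\infty]$, and vanish at zero. Hence $\Lambda(\lambda b)/\lambda$ is nondecreasing in $\lambda>0$. For a sign $s$ and $p\ge\log K$, let

$$q_{is}(p)=\max\{u:P(s\xi_i\ge u)\ge e^{-p}\}.$$

By (1.4), $q_{is}(p)\ge1$.

**LEMMA 2** (a) $E\xi_i^2\le C$, and there is $\kappa=\kappa(K)\in(0,1]$ with $\Lambda_i(\lambda)\le(\lambda/\kappa)^2$ for $|\lambda|\le\kappa$.

(b) If $\varepsilon$ is a vector of independent random signs, then $Ef(2\varepsilon/K)\le Ef(\xi)$ for every convex $f$.

(c) For $p\ge\log K$, we have $\Lambda_i\big(sp/(2Kq_{is}(p))\big)\le p$.

**PROOF** (a) By (1.4), $P(s\xi_i\ge Kn)\le(1-1/K)^n$. The claims follow by expanding the exponential and using $E\xi_i=0$.

(b) By independence it suffices to treat one variable. After subtracting a supporting line, assume $f\ge f(0)=0$. Then

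$$Ef(\xi_i)\ge\frac{f(1)+f(-1)}K\ge\frac{f(2/K)+f(-2/K)}2.$$

(c) Write $q=q_{is}(p)$. Letting $u\downarrow q$ in (1.4) gives $P(s\xi_i>Knq)\le e^{-np}$. Since $p\ge2$,

$$Ee^{sp\xi_i/(2Kq)}\le\sum_{n\ge0}e^{(n+1)p/2-np}\le e^p.$$

Q.E.D.

The next lemma is a one-sided estimate of the type proved by Gluskin and Kwapień [4].

**LEMMA 3** If $\Lambda(b)\ge p\ge1$, there is an event $B$ with

$$P(B)\ge e^{-Cp},\qquad E(\langle b,\xi\rangle\mid B)\ge cp.$$

**PROOF** Suppose first that the coordinates with $|b_i|\le\kappa$ contribute at least $p/2$ to $\Lambda(b)$. Their squares sum to at least $\kappa^2p/2$. We can therefore form $\lceil p/5\rceil$ disjoint blocks of them, each with sum of squares in $[\kappa^2/4,5\kappa^2/4]$.

For a block sum $V=\sum b_i\xi_i$ we have $EV^2\le C$. Lemma 2(b) and Khintchine's inequality give $EV^+\ge c$. Thus $P(V>0)\ge c$ and $E(V\mid V>0)\ge c$. Let $B$ be the event that all block sums are positive.

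Otherwise the coordinates with $|b_i|>\kappa$ contribute at least $p/2$. For these put $s_i=\operatorname{sign}b_i$ and

$$p_i=\max\{\log K,\ \tfrac12\min(\Lambda_i(b_i),p)\}.$$

Then $|b_i|q_{is_i}(p_i)\ge cp_i$. This is immediate if $p_i=\log K$. If not, it follows from $\Lambda_i(b_i)>p_i$ and Lemma 2(c). The $p_i$ sum to at least $p/4$, and each is at most $Cp$. Choose a subset with sum in $[p/4,Cp]$, and let $B$ be the event that $s_i\xi_i\ge q_{is_i}(p_i)$ throughout that subset.

In both cases the unused factors are independent of $B$ and have mean zero. Q.E.D.

## 2. DERIVATION OF FUNDAMENTAL EXPRESSION

**DEFINITION 3** A *fundamental expression* (FE) of length $n$ is a function

$$\psi(h)=h^0+c_0+\sum_{j=1}^n(h^{\mu_j}-h^{\nu_j}-c_j)^+, \tag{2.1}$$

with mixed actions $\mu_j,\nu_j$ and real numbers $c_j$, such that $\psi(h)\ge\max_rh^r$ for every $h\in\mathbb R^{k+1}$. Its *value* is

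$$w=E\psi(H)=EH^0+c_0+\sum_{j=1}^nT(\mu_j,\nu_j;c_j). \tag{2.2}$$

For $D\ge1$, denote the maximum expected reward of the dilated model by

$$v(D)=E\max_r\{EH^r+D(H^r-EH^r)\}.$$

**THEOREM 1** For every $K$ there is a constant $D=D(K)$ with the following property. Let $k\ge1$, and let $H=(H^0,\dots,H^k)$ be an affine function of finitely many independent $K$-tame factors. Number the actions so that $A^0$ has the largest mean reward. Then there is an FE $\psi$ of length at most $2k\lceil8\log(2k)\rceil$ for which the following hold.

(a) Its value satisfies

$$v\le w\le v(D). \tag{2.3}$$

(b) If a random vector $\widetilde H$ satisfies $Ee^{\langle b,\widetilde H\rangle}\le Ee^{\langle b,H\rangle}$ for all $b\in\mathbb R^{k+1}$, then

$$E\max_r\widetilde H^r\le E\psi(\widetilde H)\le v(D). \tag{2.4}$$

In particular, one universal $D$ serves for all the factors in Lemma 1(a,b).

**REMARK 1** Formula (1.2) is an FE of length $k$ with pure actions and $w=v$. It needs the monotone ordering but no tail condition. Theorem 1 needs no ordering, and its hypothesis concerns the distribution instead. The proof gives neither a practical numerical value of $D$ nor an efficient algorithm for finding $\psi$.

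**REMARK 2** One cannot take $D=1$, whatever the length. Let $H^0,H^1,H^2$ be independent standard normal variables. If $w=v$, then $\psi(h)=\max_rh^r$ everywhere. Some term of (2.1) has $\mu_j\ne\nu_j$, and since all terms are convex, $\psi$ is nondifferentiable on a whole plane. But the maximum is nondifferentiable only on three half-planes, whose union contains no plane.

**REMARK 3** No constant $D$ serves for all independent factors. Let $\xi_i=\zeta_iG_i$ and $\widetilde\xi_i=\zeta\sqrt{\epsilon/2}\,G_i$. Here the $G_i$ are standard normal, the $\zeta_i$ are indicators of mean $\epsilon$, $\zeta$ is an indicator of mean $\epsilon/2$, and all are independent.

We have $P(\sum b_i^2\zeta_i\ge\epsilon\|b\|_2^2/2)\ge\epsilon/2$. Comparing conditional variances shows that replacing $\xi$ by $\widetilde\xi$ increases no shortage function of a linear form. Take the reward $0$ together with the $2^m$ rewards $m^{-1}\sum_i\pm\xi_i-D\epsilon E|G_1|$. An FE with $w\le v(D)$ would give, as $m\to\infty$,

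$$(\epsilon/2)\big(\sqrt{\epsilon/2}-D\epsilon\big)^+\le0.$$

Thus $D\ge(2\epsilon)^{-1/2}$.

The proof of Theorem 1 uses two published results. In both, $L$ is an absolute constant and $V\subset\mathbb R^m$ is finite. We write $\mathfrak b(V)$ and $\mathfrak g(V)$ for the expected maximum of $\langle a,\cdot\rangle$ over $a\in V$, at a vector of random signs and at a standard normal vector respectively.

* **Bednorz–Latała [2].** There are finite sets $V_1,V_2$ with $V\subset V_1+V_2$, $\max_{a\in V_1}\|a\|_1\le L\mathfrak b(V)$ and $\mathfrak g(V_2)\le L\mathfrak b(V)$.
* **Talagrand [15,17].** There are sets $U_n\subset V$ with $|U_0|=1$ and $|U_n|\le2^{2^n}$ such that $\sum_{n\ge0}2^{n/2}\operatorname{dist}_2(a,U_n)\le L\mathfrak g(V)$ for every $a\in V$.

The plan is to put a probability $\pi$ on the actions and disclose a random action gradually. The successive conditional laws will be the mixed actions of the FE. Lemmas 4–7 construct the disclosure, and Lemma 8 converts it into shortage functions.

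Let $\operatorname{Ent}$ denote Shannon entropy. If a random vector $b$ takes finitely many values and depends arbitrarily on $\xi$, then

$$E\langle b,\xi\rangle\le\operatorname{Ent}(b)+E\Lambda(b). \tag{2.5}$$

Indeed, for each value $b'$, Jensen's inequality gives $P(b=b')\exp E(\langle b',\xi\rangle\mid b=b')\le e^{\Lambda(b')}$.

**LEMMA 4** There is $c_*=c_*(K)>0$ with the following property. Let $(a_r)_{r\in R}$ be a finite family with $E\max_r\langle a_r,\xi\rangle\le c_*$. Then we can write $a_r=a_*+u_r+y_r$, where

$$\|y_r\|_1\le\tfrac12,\qquad E\max_r\langle y_r,\xi\rangle\le C. \tag{2.6}$$

Moreover, there are maps $u^j:R\to\mathbb R^m$ with $u^0=0$, with $u^j=u$ for large $j$, and with $\|u_r-u_r^j\|_\infty\le2^{-j}$, such that for every probability $\pi$ on $R$,

$$\sum_{j\ge0}\Big(2^{-j}\operatorname{Ent}_\pi(u^j)+2^jE_\pi\|u-u^j\|_2^2\Big)\le C. \tag{2.7}$$

**PROOF** Apply Lemma 2(b) and the first quoted theorem, and then the second to $V_2$. Take $U_n=V_2$ once the size bound permits it. Differences of successive nearest points in the $U_n$ give, for small $c_*$,

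$$a_r=a_*+y'_r+\sum_{n\ge1}d_n(r),\qquad \|y'_r\|_1\le\tfrac14,\qquad\sum_n2^{n/2}\|d_n(r)\|_2\le\tfrac14.$$

The sum is finite, and $d_n$ takes at most $2^{2^{n+1}}$ values. We suppress $r$.

Put $\rho_n=2^{-n/2}\|d_n\|_2$. Obtain $d'_n$ by setting to zero the coordinates of $d_n$ that exceed $\rho_n$ in absolute value. Then $\|d_n-d_n'\|_1\le2^n\rho_n$. Hence $u=\sum d'_n$ and $y=a-a_*-u$ satisfy $\|y\|_1\le1/2$.

Let $\bar\rho_n=\sum_{n'\ge n}\rho_{n'}$, so that $\sum2^n\bar\rho_n\le1/2$. Let $n_j$ be the number of $n\ge1$ with $\bar\rho_n>2^{-j}$, and set $u^j=\sum_{n\le n_j}d'_n$. Both $\|u-u^j\|_\infty$ and $\|u^{j+1}-u^j\|_\infty$ are at most $2^{-j}$. Also

$$\sum_{j\ge0}2^{n_j-j}\le2+2\sum_n2^n\bar\rho_n\le3,\qquad \|u^{j+1}-u^j\|_2\le2^{n_{j+1}/2-j}.$$

Thus $\sum_j2^j\|u^{j+1}-u^j\|_2^2\le6$. Young's inequality for convolution with $(2^{-j/2})_{j\ge0}$ gives $\sum_j2^j\|u-u^j\|_2^2\le72$. Encoding first $n_j$ and then $d_1,\dots,d_{n_j}$ gives $\operatorname{Ent}_\pi(u^j)\le5E_\pi2^{n_j}$. This proves (2.7).

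Finally, let $r$ maximize $\langle-u_r,\xi\rangle$ and let $\pi$ be its law. Apply (2.5) and Lemma 2(a) to $b=-\kappa2^j(u_r^{j+1}-u_r^j)$, divide by $\kappa2^j$, and sum over $j$. This yields $E\max_r\langle-u_r,\xi\rangle\le C$, and (2.6) follows. Q.E.D.

For a function $g$ on a finite set, write $g(I)=\sum_{e\in I}g(e)$. The next lemma is a weighted form of the spread lemma, proved by the resampling idea of [13].

**LEMMA 5** Let $g\ge4$, and let $Q$ be a random subset with $P(I\subset Q)\le\exp(-g(I))$ for all $I$. Let $W$ contain each element $e$ independently with probability $\exp(-g(e)/2)$. Then $Q$ and $W$ can be coupled so that $Eg(Q\cap W)\ge\frac12Eg(Q)$.

**PROOF** Start with $Q,W$ independent, and put $Y=Q\cup W$ and $\varpi(I)=P(Q=I)$. The density of the law of $Y$ with respect to that of $W$ is

$$\ell(Y)=\sum_{I\subset Y}\varpi(I)\exp(g(I)/2).$$

Using fresh randomness, draw $Q'$ from the conditional law of $Q$ given $Y$. Since $P(I\subset Y\mid Q)=\exp(-g(I\setminus Q)/2)$,

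$$E\big[\ell(Y)\exp(g(Q\cap Q')/2)\,\big|\,Q\big]=\sum_I\varpi(I)\exp g(I\cap Q)\le2^{|Q|}.$$

The last step groups the sets $I$ according to $I\cap Q$ and uses the hypothesis. Divide by $2^{|Q|}$ and apply Jensen's inequality. As $E\log\ell(Y)\ge0$, we obtain

$$Eg(Q\cap Q')\le2(\log2)E|Q|\le\tfrac12Eg(Q).$$

Now $Q'$ has the law of $Q$, and $Q'\setminus Q\subset W$. So $(Q',W)$ is the required coupling. Q.E.D.

Fix binary expansions of the numbers $|y_{ri}|$ in Lemma 4. A *digit* is a triple $e=(i,s,l)$ consisting of a coordinate $i$, a sign $s$ and an integer $l\ge1$. It stands for the vector with entry $s2^{-l}$ in coordinate $i$ and zeros elsewhere. Let $S_r$ be the set of digits of $y_r$. Their sum is $y_r$, and the digits of $S_r$ in one coordinate all have the same sign.

**LEMMA 6** To each of finitely many digits $e=(i,s,l)$ attach a finite list of pairs $(j,g)$. Suppose that $j\ge l$, that the $g$'s in one list are distinct powers of two, and that

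$$4\le g\le2^{j-l+3}+2\Lambda_i(s\kappa2^{j-l}). \tag{2.8}$$

Select all the pairs independently, each with probability $\exp(-g/2)$. Let $\Theta_e$ be the largest value of $2^{l-j}g$ over the selected pairs of $e$, or zero if there are none. Then

$$E\max_r\sum_{e\in S_r}2^{-l}\Theta_e\le C.$$

**PROOF** We first show that every event $B$ of probability $\beta>0$ satisfies

$$E(\Theta_e1_B)\le C\beta q,\qquad\text{where } q=q_{is}(p),\quad p=\log(K/\beta). \tag{2.9}$$

If $\kappa2^{j-l}\le p/(2Kq)$, then (2.8), Lemma 2(c) and convexity give $2^{l-j}g\le8+4Kq$. Otherwise $2^{l-j}\le2Kq/p$. Hence $\Theta_e\le Cq(1+G/p)$, where $G$ is the largest selected $g$, or zero. Since the $g$'s are distinct powers of two, $E\exp(G/4)\le2$. Jensen's inequality gives $E(G\mid B)\le4\log(2/\beta)\le4p$, and (2.9) follows.

Next fix a coordinate $i$ and arbitrary real numbers $o_r$. Write $S_{ri}$ for the digits of $S_r$ in coordinate $i$. We claim that

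$$E\max_r\Big(o_r+\sum_{e\in S_{ri}}2^{-l}\Theta_e\Big)\le E\max_r\big(o_r+C_1y_{ri}\xi_i+C_2|y_{ri}|\big), \tag{2.10}$$

where $C_1,C_2$ depend only on $K$.

Let $\tau$ be a maximizer on the left, and put $Y=y_{\tau i}$. On an extension of the probability space, realize $Y$ and $\xi_i$ as nondecreasing functions of one uniform variable. For $x>0$, the event $B=\{sY\ge x\}$ then carries the largest values of $s\xi_i$. Suppose its probability $\beta$ is positive. With $q$ as in (2.9), we have $s\xi_i\ge q$ on a part of $B$ of probability at least $\beta/K$. Also $E((s\xi_i)^-1_B)\le\beta E|\xi_i|$. Therefore

$$\beta q\le K\big(E(s\xi_i1_B)+C\beta\big).$$

If $(i,s,l)\in S_\tau$, then $sY\ge x$ for every $x\in(2^{-l-1},2^{-l}]$. Apply (2.9), integrate over these intervals, and sum over $l$ and $s$:

$$E\sum_{e\in S_{\tau i}}2^{-l}\Theta_e\le\sum_s\int_0^\infty E\big[(C_1s\xi_i+C_2)1_{\{sY\ge x\}}\big]\,dx=C_1E(Y\xi_i)+C_2E|Y|.$$

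Adding $Eo_\tau$ proves (2.10).

By independence, (2.10) can be applied to one coordinate after another. The quantity in the lemma is thus at most $E\max_r(C_1\langle y_r,\xi\rangle+C_2\|y_r\|_1)$, which is bounded by (2.6). Q.E.D.

**LEMMA 7** There is $\lambda_0=\lambda_0(K)>0$ with the following property. Let $(a_r)_{r\in R}$ be a finite family with $E\max_r\langle a_r,\xi\rangle\le1$, and let $\pi$ be a strictly positive probability on $R$. Then there are successively finer partitions $\mathcal F_0=\{R\},\mathcal F_1,\dots$, eventually consisting of singletons, such that

$$\sum_{j\ge1}\lambda_j^{-1}\Big(\operatorname{Ent}_\pi(\mathcal F_j)+E_\pi\Lambda\big(\lambda_j(M_j-M_{j-1})\big)\Big)\le C. \tag{2.11}$$

Here $M_j=E_\pi(a\mid\mathcal F_j)$ and $\lambda_j=2^j\lambda_0$.

**PROOF** Multiplying the $a_r$ by $c_*$ changes only the constants, so we may use Lemma 4. We regard $S=S_r$ as a random set on $(R,\pi)$.

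*Step 1: construction.* Choose $\omega>\log(1/\min_r\pi_r)$. For $e=(i,s,l)$ and $j\ge l$, let $\gamma_j(e)$ be the least power of two that is at least

$$2^{j-l+2}+\min\{\Lambda_i(s\kappa2^{j-l}),\ \omega2^{j-l}\}.$$

Then $\gamma_l(e)\le8$, and $\gamma_j(e)\ge2\gamma_{j-1}(e)$ for $j>l$. Also, $\gamma_j(e)$ is at most the right side of (2.8). Set $\gamma_{l-1}(e)=\gamma_l(e)$.

We refine the partition $\{R\}$ in rounds. Every atom carries a set of *disclosed* digits, which belong to $S_r$ for all $r$ in the atom. This set is empty at the start and is inherited under refinement.

In round $j$, the digits with $l\le j$ are *active*. Choose $N_j\ge1$ such that $2^{-N_j}\gamma_j\le\gamma_{j-1}$ on all active digits. The round has steps $n=1,\dots,N_j$, and step $n$ uses the thresholds

$$\gamma(e)=\max\{\gamma_{j-1}(e),\ 2^{n-N_j}\gamma_j(e)\}.$$

Thus a threshold first stays at $\gamma_{j-1}(e)$, and then doubles at every remaining step of the round.

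The first step of round $j$ begins by splitting the atoms according to the value of $u^j$. In every step, each atom is then cut up as follows. Let $F'$ be its part not yet removed. Choose a set $I$ of active undisclosed digits, maximal under inclusion subject to

$$\pi(I\subset S\mid F')\ge\exp(-\gamma(I)).$$

The empty set satisfies this condition. Remove $\{r\in F':I\subset S_r\}$ as a new atom, and disclose $I$ on it. Repeat until nothing remains.

By maximality, after the step every atom $F$ and every set $I$ of active digits undisclosed on $F$ satisfy

$$\pi(I\subset S\mid F)\le\exp(-\gamma(I)). \tag{2.12}$$

Let $\mathcal F_j$ be the partition after round $j$. If $\gamma_j(e)\ge\omega$, then (2.12) shows that $e$ has been disclosed wherever it belongs to $S$. Since the partitions of a finite set stabilize, $a$ is $\mathcal F_J$-measurable for all large $J$. Choose such a $J$ with $2^J\ge\log|R|$. Stop after round $J$, and let all later partitions consist of singletons. The terms $j>J$ contribute at most $C$ to (2.11). Below, $j\le J$.

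*Step 2: entropy.* Let $\Gamma(e)$ be the threshold in force when $e$ is disclosed, and put

$$Z_j=E_\pi\sum_{e\text{ disclosed in round }j}\Gamma(e).$$

A cut that removes a fraction $\chi$ of $F'$ raises the entropy by

$$\pi(F')\Big(\chi\log\frac1\chi+(1-\chi)\log\frac1{1-\chi}\Big).$$

This is zero if $I$ is empty, and is at most $\pi(F')\chi(\gamma(I)+1)$ otherwise. So round $j$ raises the entropy by at most $\operatorname{Ent}_\pi(u^j)+2Z_j$. By (2.7),

$$\sum_j2^{-j}\operatorname{Ent}_\pi(\mathcal F_j)\le C+4\sum_j2^{-j}Z_j. \tag{2.13}$$

*Step 3: increments.* Let $y^j$ be the sum of the digits disclosed by the end of round $j$. Let $P_j(e)$ be the conditional probability, given $\mathcal F_j$, that $e$ is in $S$ and is still undisclosed. Write $\alpha=j-l$. By (2.12), $P_j(e)\le8^{-\alpha}$ when $\alpha\ge0$. The vector $\eta^j=E_\pi(y-y^j\mid\mathcal F_j)$ therefore satisfies

$$2^j|\eta^j_i|\le\sum_{s,l}2^\alpha P_j(i,s,l)\le5.$$

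Likewise $\sum_{s,l}2^{\alpha+|\alpha|/2}P_j(i,s,l)\le C$. The Cauchy–Schwarz inequality then gives

$$4^j(\eta_i^j)^2\le C\sum_{s,l}2^{\alpha-|\alpha|/2}P_j(i,s,l).$$

Since $E_\pi P_j(e)\le\pi(e\in S)$, we obtain

$$\sum_{j\ge0}2^jE_\pi\|\eta^j\|_2^2\le C\sum_e2^{-l}\pi(e\in S)=CE_\pi\|y\|_1\le C.$$

Now $M_j=a_*+u+y^j+f^j$, where $f^j=(u^j-u)+E_\pi(u-u^j\mid\mathcal F_j)+\eta^j$. The preceding bounds and Lemma 4 give

$$\|f^j\|_\infty\le7\cdot2^{-j},\qquad\sum_{j\ge0}2^jE_\pi\|f^j\|_2^2\le C.$$

Take $\lambda_j=\kappa2^j/42$. By Lemma 2(a),

$$\sum_j2^{-j}E_\pi\Lambda\big(2\lambda_j(f^j-f^{j-1})\big)\le C.$$

Consider a coordinate $i$ in which some digit is disclosed in round $j$, and let $e=(i,s,l)$ be the largest such digit. Then $0\le s(y^j_i-y_i^{j-1})\le2^{1-l}$, so

$$\Lambda_i\big(2\lambda_j(y_i^j-y_i^{j-1})\big)\le\Lambda_i(s\kappa2^{j-1-l})\le\Gamma(e).$$

For $j=l$, the last inequality follows from Lemma 2(a). For $j>l$, the digit survived round $j-1$, so $\gamma_{j-1}(e)<\omega$. The minimum defining $\gamma_{j-1}(e)$ is then attained by $\Lambda_i$, and $\gamma_{j-1}(e)\le\Gamma(e)$.

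By convexity of $\Lambda$, we conclude that

$$\sum_j2^{-j}E_\pi\Lambda\big(\lambda_j(M_j-M_{j-1})\big)\le C+\sum_j2^{-j}Z_j. \tag{2.14}$$

*Step 4: cost of the disclosed digits.* It remains to prove $\sum_j2^{-j}Z_j\le C$. Digits disclosed in their first active round contribute at most $8E_\pi\|y\|_1\le4$. For the others we divide the construction into *stages* in two ways.

(A) A stage is a round $j$. Its eligible digits are those with $l<j$, with weights $g(e)=\gamma_{j-1}(e)$.

(B) A stage is a single step. Its eligible digits are those whose threshold doubles at that step, and $g(e)$ is the threshold just before the step.

In either scheme, let $Q_n$ be the set of eligible digits disclosed in stage $n$. Let $g_n$ be the weights of that stage, $j(n)$ its round, and $\mathcal G_n$ the partition at its end. A digit disclosed in a round $j>l$ has $\Gamma(e)$ equal either to its weight in (A) or to twice its weight in (B). It therefore suffices to prove, for each scheme, that

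$$\sum_n2^{-j(n)}E_\pi g_n(Q_n)\le C. \tag{2.15}$$

By (2.12), the conditional law of $Q_n$ on each atom of $\mathcal G_{n-1}$ satisfies the hypothesis of Lemma 5. Using that coupling, draw a set $W_n$ given the atom and $Q_n$. Make these draws independently given $r$.

The conditional laws of $W_1,\dots,W_{n-1}$ given $r$ are constant on the atoms of $\mathcal G_{n-1}$. On each such atom, $W_n$ is therefore independent of the earlier sets. Its law is the product law of Lemma 5, which is the same on every atom. Consequently all the events $\{e\in W_n\}$ are mutually independent, with probabilities $\exp(-g_n(e)/2)$.

For each digit $e$, list the pairs $(j(n),g_n(e))$ over the stages in which it is eligible. These lists satisfy the hypotheses of Lemma 6. Since each digit is disclosed at most once,

$$\sum_n2^{-j(n)}Eg_n(Q_n)\le2\sum_n2^{-j(n)}Eg_n(Q_n\cap W_n)\le2E\sum_{e\in S}2^{-l}\Theta_e\le C.$$

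This proves (2.15). Together with (2.13) and (2.14), it proves (2.11). Q.E.D.

We return to the model of Theorem 1 and write

$$H^r-H^0=\langle a_r,\xi\rangle-\delta_r,\qquad \delta_r=EH^0-EH^r\ge0,\qquad a_0=0.$$

Put $a_\mu=\sum_r\mu_ra_r$. Call a random vector $X\in\mathbb R^{k+1}$ *dominated* if $Ee^{\langle b,X\rangle}\le Ee^{\langle b,H-EH\rangle}$ for all $b$. For such $X$, for $\lambda>0$ and for real $\tau$,

$$E(X^\mu-X^\nu-\tau)^+\le\lambda^{-1}\exp\{\Lambda(\lambda(a_\mu-a_\nu))-\lambda\tau\}. \tag{2.16}$$

**LEMMA 8** Let $\emptyset\ne R\subset\{1,\dots,k\}$, $p\ge1$ and $U>0$. Suppose that

$$E\max_{r\in R}\langle a_r,\xi\rangle\le U,\qquad\Lambda(pa_r/U)\le p\quad(r\in R).$$

Then there is a sum $\varphi$ of at most $2|R|\lceil8\log(2k)\rceil$ functions $(h^\mu-h^\nu-\tau)^+$ such that

$$h^r-h^0\le C_*U+\varphi(h),\qquad E\varphi(X)\le C_*Ue^{-p} \tag{2.17}$$

for all $r\in R$, all $h\in\mathbb R^{k+1}$ and all dominated $X$. Here $C_*\ge1$ depends only on $K$.

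**PROOF** Scale so that $U=1$. Fix a strictly positive probability $\pi$ on $R$ and apply Lemma 7. Choose $j_1\ge1$ with $p<2^{j_1}\le2p$. Then $\operatorname{Ent}_\pi(\mathcal F_{j_1})\le Cp$.

Form a forest whose roots are the atoms of $\mathcal F_{j_1}$. Its other nodes are the atoms of $\mathcal F_j$, $j>j_1$, that differ from their parents in $\mathcal F_{j-1}$. There are fewer than $2|R|$ nodes. For a node $F$ put $\mu_F=\pi(\cdot\mid F)$. If $F$ is a root, let $\nu_F$ be the pure action $A^0$ and let $\lambda_F=p$. If $F$ has level $j>j_1$, let $\nu_F$ be the mixed action of its parent and let $\lambda_F=\lambda_j$. Define

$$\tau_F=\lambda_F^{-1}\Big(p+\log\frac1{\pi(F)}+\Lambda\big(\lambda_F(a_{\mu_F}-a_{\nu_F})\big)\Big),$$

$$\varphi_\pi(h)=\sum_F(h^{\mu_F}-h^{\nu_F}-\tau_F)^+,\qquad \ell_\pi(r)=\sum_{F\ni r}\tau_F.$$

Telescoping along the nodes that contain $r$ gives

$$h^r-h^0\le\ell_\pi(r)+\varphi_\pi(h). \tag{2.18}$$

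By (2.16), $E\varphi_\pi(X)\le e^{-p}\sum_F\pi(F)/\lambda_F\le Ce^{-p}$.

For a root, convexity gives $\Lambda(pa_{\mu_F})\le p$. So the roots contribute at most $2+\operatorname{Ent}_\pi(\mathcal F_{j_1})/p$ to $E_\pi\ell_\pi$. By (2.11), the other nodes contribute at most $C+p\sum_{j>j_1}\lambda_j^{-1}$. Hence $E_\pi\ell_\pi\le C'$ for a constant $C'$.

Some finite convex combination of the nonnegative vectors $\ell_\pi$ has all its coordinates below $3C'$. Otherwise, separation of convex sets gives a probability $\pi'$ with $E_{\pi'}\ell_\pi\ge3C'$ for every $\pi$. Taking $\pi$ to be the average of $\pi'$ and the uniform law contradicts $E_\pi\ell_\pi\le C'$.

Draw $N=\lceil8\log(2k)\rceil$ forests independently, using the weights of this combination. Call a forest *good for $r$* if $\ell_\pi(r)\le6C'$. This has probability at least $1/2$. By Hoeffding's inequality, the probability that fewer than $N/4$ forests are good for $r$ is at most $e^{-N/8}\le1/(2k)$. We can thus fix a sample in which every $r\in R$ has at least $N/4$ good forests.

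Let $\varphi$ be $4/N$ times the sum of the sampled $\varphi_\pi$. Averaging (2.18) over the good forests proves (2.17). The coefficient $4/N\le1$ is absorbed by replacing $\mu$ with $(4/N)\mu+(1-4/N)\nu$ and $\tau$ with $4\tau/N$. Q.E.D.

**PROOF of THEOREM 1** Put $D=2C_*C^*$, where $C^*=C^*(K)\ge2$ is chosen below. Let

$$\Phi=\max_{0\le r\le k}\big(D\langle a_r,\xi\rangle-\delta_r\big)\ge0,\qquad \Delta=E\Phi=v(D)-EH^0.$$

Part (a) is the case $\widetilde H=H$ of part (b). In (b), the moment generating functions are finite near zero and agree at zero, so their gradients there agree. Hence $E\widetilde H=EH$, and $X=\widetilde H-EH$ is dominated.

Suppose $\Delta=0$. Then $\langle a_r,\xi\rangle\le\delta_r$ almost surely, and domination gives $X^r-X^0\le\delta_r$ almost surely. The FE $\psi(h)=h^0+\sum_{r\ge1}(h^r-h^0)^+$ then satisfies (2.4).

Suppose $\Delta>0$. Divide $\{1,\dots,k\}$ into the sets

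$$R_0=\{r:\delta_r<\Delta\},\qquad R_n=\{r:2^{n-1}\Delta\le\delta_r<2^n\Delta\}\quad(n\ge1).$$

We check the hypotheses of Lemma 8 for each nonempty $R_n$, with

$$U_n=C^*2^n\Delta/D,\qquad p_n=2n+2.$$

For $r\in R_n$ we have

$$D\langle a_r,\xi\rangle\le2^n\Delta+\Phi. \tag{2.19}$$

This gives the first hypothesis, since $C^*\ge2$.

Suppose the second fails for some $r$, so that $\Lambda(p_na_r/U_n)>p_n$. Apply Lemma 3 to $b=p_na_r/U_n$ with $p=\max(1,\epsilon p_n)$, where $\epsilon=\epsilon(K)\le1$ is sufficiently small. We obtain an event $B$ with $P(B)\ge c2^{-n}$ and $E(\langle a_r,\xi\rangle\mid B)\ge cU_n$. By (2.19),

$$cC^*2^n\Delta\le2^n\Delta+\Delta/P(B)\le C2^n\Delta.$$

Here $c$ and $C$ do not depend on $C^*$ or $D$. A sufficiently large choice of $C^*$ makes this impossible.

Let $\varphi_n$ be the function supplied by Lemma 8. Since $C_*U_n=2^{n-1}\Delta$, for $r\in R_n$ and every $h$ we have

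$$h^r-h^0\le2^{n-1}\Delta-\delta_r+\varphi_n(h-EH)\le\frac\Delta2+\varphi_n(h-EH).$$

Therefore

$$\psi(h)=h^0+\frac\Delta2+\sum_n\varphi_n(h-EH)$$

is an FE, and its length is at most $2k\lceil8\log(2k)\rceil$. Finally,

$$E\psi(\widetilde H)\le EH^0+\frac\Delta2+\sum_{n\ge0}2^{n-1}\Delta e^{-2n-2}\le EH^0+\Delta=v(D).$$

Q.E.D.

**COROLLARY 1** If all mean rewards in Theorem 1 are equal, then

$$v-EH^0\le w-EH^0\le D(v-EH^0).$$

**PROOF** In this case $v(D)-EH^0=D(v-EH^0)$. Q.E.D.

**COROLLARY 2** Let $Y\in\mathbb R^d$ be an affine function of finitely many independent $K$-tame factors. Let $X$ be any random vector with $Ee^{\langle b,X\rangle}\le Ee^{\langle b,Y\rangle}$ for all $b$. This holds in particular if

$$E(\langle b,X\rangle-\tau)^+\le E(\langle b,Y\rangle-\tau)^+\quad\text{for all }b,\tau.$$

Then every convex $f:\mathbb R^d\to\mathbb R$ satisfies

$$Ef(X)\le Ef\big(EY+D(Y-EY)\big).$$

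**PROOF** The shortage condition implies the exponential one, because $e^u=\int_{\mathbb R}e^\tau(u-\tau)^+d\tau$. If $f$ is a maximum of finitely many affine functions, use their values at $Y$ and $X$ as $H$ and $\widetilde H$ in Theorem 1(b). A general $f$ is an increasing limit of such maxima. Q.E.D.

For Gaussian $Y$ this recovers van Handel's theorem [7]. The next corollary gives, for random signs in particular, the moment form of the comparison in Oleszkiewicz's question [9]. The vectors $y_i$ need not be linearly independent.

**COROLLARY 3** Let $Y=\sum_{i=1}^m\xi_iy_i$, where $y_i\in\mathbb R^d$ and the $\xi_i$ are independent, symmetric and $K$-tame. Let $X$ be symmetric, and suppose that for some $L\ge1$,

$$P(|\langle b,X\rangle|>u)\le L\,P(L|\langle b,Y\rangle|>u)\quad\text{for all }b\text{ and }u>0.$$

Then $E\|X\|^p\le(DL^2)^pE\|Y\|^p$ for every norm and every $p\ge1$.

**PROOF** The even moments of $\langle b,X\rangle$ are at most those of $L^2\langle b,Y\rangle$. By symmetry, Corollary 2 applies to $X$ and $L^2Y$. Q.E.D.

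## 3. SEQUENTIAL SELECTION PROCESS

Consider the process of [8, Section 3], with finite state and action spaces, transition probabilities $p^r_{ij}$, discount factor $0<\beta\le1$, and independent identically distributed observations. Assume that $\theta$ is an affine function of finitely many independent $K$-tame factors, and that every immediate reward $x_i^r(\theta)$ is affine in $\theta$. No monotonicity is assumed of the rewards or the transitions.

### 3.1 Finite time horizon process

Let $v_i(t)$ be the maximum total expected reward from state $i$ with $t$ periods remaining. Let $v_i^D(t)$ be the same quantity when each observation is replaced by $E\theta+D(\theta-E\theta)$.

Starting from common terminal values $w_i(0)=v_i(0)=v_i^D(0)$, define $w_i(t)$ as the value of an FE supplied by Theorem 1 for the rewards

$$H^r=x_i^r(\theta)+\beta\sum_jp^r_{ij}w_j(t-1). \tag{3.1}$$

If a state has only one action, use its expected reward.

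**COROLLARY 4** For all $i$ and $t$,

$$v_i(t)\le w_i(t)\le v_i^D(t), \tag{3.2}$$

where $D$ is the one-period constant of Theorem 1.

**PROOF** Let $\mathcal V$ and $\mathcal V_D$ be the dynamic programming operators of the original and dilated processes. Since (3.1) is affine in $\theta$, Theorem 1 gives

$$\mathcal Vw(t-1)\le w(t)\le\mathcal V_Dw(t-1).$$

Both operators preserve order, so (3.2) follows by induction. Q.E.D.

### 3.2 Infinite time horizon process

If $\beta<1$, both operators are contractions. Their fixed points $v$ and $v^D$ are the infinite-horizon values, and (3.2) gives

$$v_i\le\liminf_{t\to\infty}w_i(t)\le\limsup_{t\to\infty}w_i(t)\le v_i^D.$$

## 4. APPLICATIONS

### 4.1 Target attacking problem

Suppose that the values $\theta_1\ge\dots\ge\theta_m$ of the ships met in one period form an ordered sample from an exponential distribution. The spacings of such a sample are independent exponential variables. Hence $\theta$ is affine in independent log-concave factors, although its components are dependent.

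Allow any finite menu of firing patterns. A pattern uses a prescribed number of torpedoes and earns $\sum_jq_j\theta_j$, where the hit probabilities $q_j$ depend arbitrarily on the pattern but not on $\theta$. Corollary 4 applies with a universal $D$, for every fleet size and mission length. The assumption of diminishing returns used in [8, Section 4.1] is not needed for this bound.

### 4.2 Purchasing problem

Suppose that a vector $N$ of quantities of several materials must be bought by a deadline, without discounting. Each day's price vector $\theta$ is affine in independent log-concave factors, and a bundle $b$ costs $\langle b,\theta\rangle$. The permitted bundles may form any finite state-dependent sets, provided that every plan ends with exactly $N$ purchased.

Use negative costs as rewards, and let $v$ and $w$ be the values of Section 3.1 at the initial state and time. The best expected saving relative to mean prices is $G=v+\langle N,E\theta\rangle$. The cost of any plan is

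$$\langle N,E\theta\rangle+\sum_t\langle b_t,\theta_t-E\theta\rangle,$$

so dilation by $D$ multiplies the best saving by exactly $D$. Corollary 4 gives

$$G\le w+\langle N,E\theta\rangle\le DG.$$

Thus the shortage-function recursion determines the optimal saving within a universal factor, whatever the number of materials, the bundle restrictions and the deadline.
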